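# On the Second-Order Barrier of Shortcut Models with Linear Multi-step Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete-time shortcut models can learn a one-step generator without a teacher, by regressing the network onto its own output at one less noisy point of the same conditional path. This target is only first-order accurate in the step size $h$, and it is natural to improve it by combining several points. We determine how far this can go for fixed linear combinations of less noisy points, with linear paths, uniform grids and the squared loss. For bounded data with early stopping or Gaussian smoothing, two points give Wasserstein error $O(h^2)$ plus a dimension-free multiple of the regression error. With early stopping, we show that no such combination has a better rate. For every target of order three or more, there is a two-point data distribution on which, for most large grid sizes $N$, a regression error of $e^{-cN}$ at a single level produces a sampling error of at least $e^{cN}$. This remains true with plug-in velocities of any fixed batch size. With conditional velocities, the stable targets are exactly those that are A-stable in Dahlquist's sense. The standard third-order target blows up even under exact training, on data depending on $N$. Finally, targets that also query noisier points attain every order under the assumptions of the second-order bound.

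## 1 Introduction

Diffusion models generate samples by integrating a probability flow, at the cost of many network evaluations. Consistency models (Song et al., 2023) and their successors (Frans et al., 2025; Lu & Song, 2025; Geng et al., 2025) learn the flow map itself and sample in one step. With a pretrained velocity field, the training target can be sharpened by a higher-order ODE solver. Consistency training from scratch instead follows a random conditional velocity, and the guarantee of Li et al. (2024) for it is first order in the step size. Continuous-time objectives (Lu & Song, 2025; Geng et al., 2025; Boffi et al., 2025) remove this bias but require a Jacobian-vector product (JVP).

Recently, Lin et al. (2025) placed these methods in one frame, in which a one-step prediction is fitted to a two-step target. Their Theorem 2.2 gives $W_2^2\le C_1\mathcal L_{\rm dtsc}+C_2h$ for discrete-time models with step $h$. They use it to argue that targets with more steps are not needed. They also reduce the noise in the target with a mini-batch plug-in velocity, related to the stable target field of Xu et al. (2023), and they propose numerical replacements for the JVP as future work. Central differences already serve this purpose in practice (Wang et al., 2025; Hu et al., 2025).

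This leaves open how small the discretization term can be made by richer targets, and whether variance reduction changes the answer. We study both questions for linear paths, uniform grids, the squared loss, and targets that are fixed linear combinations of network outputs at less noisy points.

Our first contribution is *a second-order guarantee that needs neither a teacher nor a JVP*. The two-step target has error $\Omega(1/N)$ on every nondegenerate distribution. One further forward pass reduces this to $O(1/N^2)$ for bounded data with early stopping or Gaussian smoothing. No smoothness is assumed of the network.

Our second and main contribution is *a matching barrier*. With conditional velocities, a target is stable for all data exactly when its weights are A-stable, which limits its order to two. Every other target amplifies regression errors exponentially, for most grid sizes, on a fixed two-point distribution. Targets of order at least three have such an example for every plug-in batch size. For the third-order backward difference, we also construct $N$-dependent data on which exact training diverges.

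Our third contribution is *identifying the restriction responsible*. If a target may also query noisier points, every order is attainable, with a stability constant independent of the data.

The numerical formulas themselves are classical. The order bound for A-stable formulas is due to Dahlquist (1963), and Iserles (1982) proved a related bound for upwind differences. Our upper bounds adapt G-stability (Dahlquist, 1978) and the theory of Radau methods (Hairer & Wanner, 1996). The closest earlier schemes are those of Zhao et al. (2014) and Mou & Zhu (2024), who apply backward differences to conditional expectations along sampled paths of Markov diffusions. Their stability discussions rest on the root condition, which permits six orders. Conditional flow paths are not Markov, and we show that they require full A-stability, although the underlying ODE need not be stiff. This differs from the instability of Nath et al. (2026), which concerns gradient steps on continuous-time objectives.

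## 2 Expressing Shortcut Training through Multi-step Targets

### 2.1 Flow paths and flow maps

**Flow paths.** Let $x_0\sim p_0$ and $\varepsilon\sim\mathcal N(0,I_d)$ be independent, and let $x_t=(1-t)x_0+t\varepsilon$ have law $p_t$. The conditional velocity is $v_{t|0}=\varepsilon-x_0$, and the marginal velocity is $v_t(x)=\mathbb E[v_{t|0}\mid x_t=x]$. For random vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product. We write $\Pi_t=\mathbb E[\,\cdot\mid x_t]$, which is an orthogonal projection.

**Flow maps.** Fix a terminal time $r\in[0,1)$, and let $X_{t,r}$ be the flow map of $v$ from $t$ to $r$. The aim is to sample $p_r$, so $r>0$ means early stopping. We call $p_0$ *regular* if $p_0=\nu*\mathcal N(0,s^2I_d)$, where $\nu$ has compact support, $s\ge0$ and $r+s>0$. For regular data put

$$G(t)=X_{t,r}(x_t),\qquad M_q=\max_{r\le t\le1}\|G^{(q)}(t)\|.$$

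By Lemma A.1, every $M_q$ is finite and

$$\Pi_tG'(t)=0.\tag{1}$$

**Plug-in velocity.** Let the batch $y_1,\dots,y_B$ consist of $x_0$ and $B-1$ independent samples. The plug-in velocity of Lin et al. (2025) is $(x_t-\hat x)/t$, where $\hat x$ averages the batch with weights proportional to $\mathcal N(x_t;(1-t)y_i,t^2I)$. The training velocity $\hat v$ equals the plug-in velocity with probability $p_{\rm pl}$, and equals $v_{t|0}$ otherwise. **We take $p_{\rm pl}=0$ except in Theorem 3.3.**

### 2.2 Learning from multi-step targets

**Targets.** Let $h=(1-r)/N$ and $t_n=r+nh$. A *model* is a list of maps $f_0=\mathrm{id},f_1,\dots,f_N$ such that each $F_n=f_n(x_{t_n})$ is square integrable. The map $f_n$ approximates $X_{t_n,r}$, and $p^f$ denotes the law of the one-step sample $f_N(\varepsilon)$. Given real weights $a_1,\dots,a_k$, training regresses $F_n$ onto the stop-gradient target

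$$T_n=\sum_{j=1}^ka_j\,f_{n-j}(x_{t_n}-jh\hat v),\qquad k\le n\le N.\tag{2}$$

The starting maps $f_1,\dots,f_{k-1}$ are supplied separately. For regular data, their error is $e_0=\max_{n<k}\|F_n-G(t_n)\|$.

**Loss.** The regression risk $\|F_n-T_n\|^2$ is the sum of the conditional variance of $T_n$ and the squared norm of the residual $R_n=F_n-\Pi_{t_n}T_n$. Regression with a frozen target acts only on the residual, so we measure training error by

$$\mathcal L=N\sum_{n=k}^N\|R_n\|^2 .$$

*Exact training* means $\mathcal L=0$. For the two-step target with a uniform sampler, $\mathcal L$ is the reducible part of the term $C_1\mathcal L_{\rm dtsc}$ above. The variance has to be removed in order to discuss rates, because the full term is bounded away from zero by Eq. 6.

**Order and symbol.** Put $\mu_i=\sum_jj^ia_j$. We always assume $\mu_0=1$ and $\mu_1\ne0$, so that the target discretizes Eq. 1. Its *order* is the least $q\ge1$ with $\mu_{q+1}\neq0$. Its *symbol* is

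$$\delta(\zeta)=1-\sum_{j=1}^ka_j\zeta^j=\sum_{j=0}^k\delta_j\zeta^j .$$

We call the target *A-stable* if $\operatorname{Re}\delta\ge0$ on the unit circle. This is Dahlquist's condition for the corresponding differentiation formula.

### 2.3 Examples: backward difference targets

The two-step target of consistency training is the first of the backward differentiation formulas (BDF).

| Target | Weights | Order | $\operatorname{Re}\delta(e^{\mathrm i\omega})$ | A-stable |
|---|---|---|---|---|
| Two-step | $1$ | 1 | $1-\cos\omega$ | yes |
| BDF2 | $\frac43,\,-\frac13$ | 2 | $\frac23(1-\cos\omega)^2$ | yes |
| BDF3 | $\frac{18}{11},\,-\frac9{11},\,\frac2{11}$ | 3 | $\frac2{11}(1-\cos\omega)^2(1-4\cos\omega)$ | no |

## 3 Elucidating the Order of Shortcut Models

***- Q.1: How accurate is the two-step target?***

Each regression discards some variance, and this loss cannot be avoided on any data.

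> **Proposition 3.1 (First-order floor).** Let $V_t=\operatorname{tr}\operatorname{Cov}(x_t)$ and assume $0<V_0<\infty$. Exact training with the two-step target gives
> $$W_2(p_r,p^f)\ge\frac{(1-r)^2V_0}{2N\sqrt{V_r}}.$$

The proof is in Appendix B.1.

***- Q.2: Does one more target point help?***

It does, even though the velocity is as noisy as before.

> **Theorem 3.2 (Error bound for A-stable targets).** For an A-stable target of order $q$, there is a constant $C$ depending only on the weights such that, for all regular data in any dimension, all $N\ge k$ and all models,
> $$W_2(p_r,p^f)\le C\big(e_0+\sqrt{\mathcal L}+M_{q+1}h^q\big).$$
> For BDF2, $W_2(p_r,p^f)\le6e_0+6\sqrt{\mathcal L}+4M_3h^2$. If its starting map $f_1$ is trained on the two-step target with residual $R_1$, then $e_0\le\|R_1\|+M_2h^2/2$.

The proof is in Appendix B.2. In squared distance, the discretization term is now $O(h^4)$.

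For example, suppose the $d$ coordinates are independent copies of a fixed nondegenerate regular distribution. Then each $M_q$ is proportional to $\sqrt d$. Exact training reaches $W_2\le\eta<1$ with $O(d^{1/4}\eta^{-1/2})$ levels under BDF2, whereas the two-step target needs $\Omega(d^{1/2}\eta^{-1})$ levels.

***- Q.3: Can more points, or a larger batch, give third order?***

For regular data, the true flow map has residual $O(h^{q+1})$ under any target of order $q$. The difficulty is that small residuals need not imply a small sampling error.

> **Theorem 3.3 (Exponential instability).** Fix $r\in[0,1)$, a batch size $B\ge1$ and $p_{\rm pl}\in[0,1]$. Assume that either
>
> (i) the target has order at least three, or
>
> (ii) $p_{\rm pl}=0$ and the target is not A-stable.
>
> Then some distribution $p_0$ on $\{0,1\}\subset\mathbb R$ has the following property. For every $\theta\in(0,1)$ there is $c>0$ such that, for all large $N_0$, all but at most $\theta N_0$ integers $N\in[N_0,2N_0]$ satisfy the next statement.
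>
> Any starting maps of at most linear growth extend to a model whose residuals vanish at all levels but one. The remaining residual is a sinusoid of amplitude $e^{-cN}$ and frequency $O(N)$, and
> $$W_2(p_r,p^f)\ge e^{cN}.$$

The data do not depend on $N$, and they are regular when $r>0$. Every fixed derivative of the injected error is exponentially small.

The mechanism is visible at $t=1$, where the input reveals nothing about the data. If the coefficients are frozen there, a mode of frequency $\Omega/h$ obeys a recursion with symbol

$$\Delta(\zeta)=\mathbb E\,\delta\big(\zeta e^{\mathrm i\Omega\hat x}\big),\qquad \hat x=x_1-\hat v .$$

A zero of $\Delta$ inside the unit disc gives exponential growth. A deterministic $\hat x$ would only rotate the zeros of $\delta$. A random $\hat x$ averages values of $\delta$, and this can create a new zero when $\operatorname{Re}\delta$ changes sign. Rescaling the fluctuation of $\hat x$ only moves the unstable frequency.

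Appendix B.3 carries this growth over to the actual training recursion, across a fixed fraction of all levels. It does so by showing that the response is holomorphic in the step size.

> **Corollary 3.4 (Second-order barrier).** Fix $r\in(0,1)$. Say that a target *has rate* $\beta>0$ if, for each regular $p_0$, there are $C_N=e^{o(N)}$ and $C'$ such that
> $$W_2(p_r,p^f)\le C_N\sqrt{\mathcal L}+C'h^\beta$$
> for all large $N$ and all models with $e_0=0$. A target of order $q$ has rate $\beta$ if and only if it is A-stable and $\beta\le q$. The largest rate of any target in Eq. 2 is exactly $2$.

The proof is in Appendix B.4. The barrier holds even with exact starting maps and with a loss constant that depends on the data and grows subexponentially.

***- Q.4: Is a training error needed to trigger the instability?***

For BDF3 it is not, because the data can supply the perturbation.

> **Theorem 3.5 (Divergence under exact training).** Let $r=0$ and $x_0=(g,\eta\operatorname{sign}g)\in\mathbb R^2$, with $g\sim\mathcal N(0,1)$. Train exactly with BDF3, starting from $F_n=\Pi_{t_n}x_0$ for $n=1,2$. There is $c>0$ such that, for every large $N$, some $\eta\in(0,1/N)$ gives $W_2(p_0,p^f)\ge e^{cN}$.

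The proof is in Appendix B.5. In contrast, Eq. 4 shows that exact training with an A-stable target, started from such denoisers, satisfies $\|F_N\|\le C\|x_0\|$ on all square-integrable data.

## 4 Improvements beyond the Barrier

**Querying noisier points.** The targets in Eq. 2 look only toward the data. We now train a block of levels together and let each level query the whole block.

Fix $q\ge1$ and put $c_0=0$. Let $0<c_1<\dots<c_q=1$ be the right Radau nodes. They carry positive weights $b_i$ such that $\sum_ib_i\psi(c_i)=\int_0^1\psi$ for all polynomials $\psi$ of degree at most $2q-2$ (Hairer & Wanner, 1996, Sec. IV.5). Let $\Lambda_0,\dots,\Lambda_q$ be the Lagrange basis for $c_0,\dots,c_q$.

For $0\le n<N$, place a map $f_{n,i}$ at time $t_{n,i}=t_n+c_ih$, with $f_{0,0}=\mathrm{id}$ and $f_{n+1,0}=f_{n,q}$. For $1\le i\le q$ and $t=t_{n,i}$, use the stop-gradient target

$$T_{n,i}=f_{n,i}(x_t)-\sum_{j=0}^q\Lambda_j'(c_i)\,f_{n,j}\big(x_t+(c_j-c_i)h\,v_{t|0}\big).$$

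Define the residuals $R_{n,i}$ as before, and let $\mathcal L=N\sum_{n,i}\|R_{n,i}\|^2$. The generator is $f_{N-1,q}$.

> **Theorem 4.1 (Every order with two-sided targets).** For each $q\ge1$ there is a constant $C_q$ such that, for all regular data in any dimension, all $N$ and all models,
> $$W_2(p_r,p^f)\le C_q\big(\sqrt{\mathcal L}+M_{q+1}h^q\big).$$
> Up to null sets, exactly one model has $\mathcal L=0$.

The proof is in Appendix B.6. Each target uses one data sample and $q+1$ forward passes.

## 5 Conclusion

For fixed linear targets built from less noisy points, the discretization error of shortcut training on regular data can be improved from first to second order. With early stopping, this is the best possible rate. Velocity noise makes every higher-order target unstable on some two-point distribution, whatever the plug-in batch size. Allowing the target to query noisier points removes the barrier. Appendix C lists the limits of these results.

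# Appendix

## A Background and Auxiliary Lemmas

**Lemma A.1 (Regularity).** For regular data, $G\in C^\infty([r,1];L^2)$, $G(1)\sim p_r$, and Eq. 1 holds.

*Proof.* Write $x_0=y+sg$, where $y\sim\nu$ and $g$ is an independent standard Gaussian. Put $\rho_t^2=(1-t)^2s^2+t^2$, which is bounded away from zero on $[r,1]$, and $m_t(x)=\mathbb E[y\mid x_t=x]$. Gaussian conditioning gives

$$v_t(x)=\frac{\dot\rho_t}{\rho_t}\big(x-(1-t)m_t(x)\big)-m_t(x).$$

The conditional law of $y$ is $\nu$ tilted by $\exp\big(((1-t)x\cdot y-(1-t)^2|y|^2/2)/\rho_t^2\big)$. Since $y$ is bounded, $\nabla_xm$ is bounded, and all derivatives of $m$ in $(t,x)$ grow at most polynomially in $x$.

Thus $v$ is smooth and uniformly Lipschitz, and its flow carries $p_t$ to $p_r$. Applying Grönwall's inequality inductively to the variational equations shows that all derivatives of $X_{t,r}(x)$ grow at most polynomially. As $(x_0,\varepsilon)$ has all moments, dominated convergence makes $G$ smooth in $L^2$.

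Finally, $\Pi_tG'(t)=(\partial_tX_{t,r}+\nabla X_{t,r}\,v_t)(x_t)$. This vanishes because $X_{t,r}$ is constant along trajectories of $v$. ∎

For a smooth curve $Y$ in $L^2$ and a target of order $q$, Taylor's theorem gives

$$\sum_j\delta_jY(t-jh)=\mu_1hY'(t)+\frac{(-1)^q\mu_{q+1}}{(q+1)!}h^{q+1}Y^{(q+1)}(t)+O(h^{q+2}).\tag{3}$$

The next lemma is a form of the G-stability argument. For an A-stable target, $\operatorname{Re}\delta(e^{\mathrm i\omega})$ is a nonnegative cosine polynomial with mean one. By the Fejér–Riesz theorem it equals $|b(e^{\mathrm i\omega})|^2$ for a nonzero real polynomial $b$. Let $b_*$ be the leading coefficient of $b$.

**Lemma A.2 (Energy estimate).** Let the target be A-stable. Let $E_n$ be a square-integrable function of $x_{t_n}$ for $0\le n\le N$, and put $E_n=0$ for $n<0$. Then

$$\max_n\|E_n\|\le b_*^{-2}\sum_{n=0}^N\Big\|\Pi_{t_n}\sum_j\delta_jE_{n-j}\Big\|.\tag{4}$$

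*Proof.* Let $m$ attain the maximum. Replace $E_n$ by zero for $n>m$, which leaves $\sum_j\delta_jE_{n-j}$ unchanged for $n\le m$. By Parseval's identity,

$$\sum_{n\le m}\Big\langle\sum_j\delta_jE_{n-j},E_n\Big\rangle=\frac1{2\pi}\int_0^{2\pi}\Big\|b(e^{\mathrm i\omega})\sum_{n\le m}E_ne^{\mathrm in\omega}\Big\|^2d\omega\ \ge\ b_*^2\|E_m\|^2 .$$

The last step keeps only the highest Fourier coefficient. Since $E_n=\Pi_{t_n}E_n$, the left side is at most $\|E_m\|$ times the sum in Eq. 4. ∎

We need Dahlquist's order bound in the following integral form, which is preserved under rescaling and mixing.

**Lemma A.3 (Order obstruction).** If the order is at least three, then

$$\int_0^\infty\operatorname{Re}\delta(e^{\mathrm i\omega})\,\omega^{-4}\,d\omega=0 .\tag{5}$$

In particular, an A-stable target has order at most two.

*Proof.* Let $I=\int_0^\infty(\cos\omega-1+\omega^2/2)\,\omega^{-4}d\omega$, which is finite. Since $\sum_j\delta_j=\sum_jj^2\delta_j=0$,

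$$\operatorname{Re}\delta(e^{\mathrm i\omega})=\sum_j\delta_j\big(\cos j\omega-1+j^2\omega^2/2\big).$$

By scaling, the integral in Eq. 5 equals $I\sum_j\delta_j|j|^3$. All offsets $j$ are nonnegative, so this is $-I\mu_3=0$. The function $\operatorname{Re}\delta$ has mean one on the circle, so it must also take negative values. ∎

**Lemma A.4 (Extrapolation).** Let $D\ge1$, $s>0$ and $0<H\le Z/2$. Suppose $h_0,\dots,h_D\in(0,H]$ satisfy $|h_i-h_j|\ge sH|i-j|/D$. Then there are real numbers $\Lambda_i$ with $\sum_i|\Lambda_i|\le(2e/s)^D$ such that

$$\Big|\Phi(0)-\sum_i\Lambda_i\Phi(h_i)\Big|\le K(2H/Z)^{D+1}$$

for every $\Phi$ that is holomorphic and bounded by $K$ on the disc $|h|<Z$.

*Proof.* Take the Lagrange coefficients $\Lambda_i=\prod_{j\ne i}h_j/(h_j-h_i)$. Then

$$\sum_i|\Lambda_i|\le\sum_i\frac{(D/s)^D}{i!\,(D-i)!}=\frac{(2D/s)^D}{D!}\le(2e/s)^D .$$

By the residue theorem, the error equals $\frac1{2\pi\mathrm i}\oint\frac{\Phi(w)}w\prod_i\frac{h_i}{h_i-w}\,dw$ over any circle about zero with radius between $H$ and $Z$. Letting the radius tend to $Z$ bounds it by $K(H/(Z-H))^{D+1}$. ∎

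## B Proof of Theorems and Propositions

### B.1 Proof of the first-order floor (Proposition 3.1)

This is a projection inequality of the kind familiar from the quantum Zeno effect. For any model, $F_N$ is a function of $\varepsilon$ and $F_0=x_r$. Hence

$$N\sum_{n=1}^N\|F_n-F_{n-1}\|^2\ge\|F_N-x_r\|^2\ge(1-r)^2V_0.\tag{6}$$

Under exact training, $F_n=\Pi_{t_n}F_{n-1}$. Let $V'=\operatorname{tr}\operatorname{Cov}(F_N)$. By Pythagoras, $V_r-V'=\sum_n\|F_n-F_{n-1}\|^2$. Therefore

$$W_2(p_r,p^f)\ge\sqrt{V_r}-\sqrt{V'}\ge\frac{V_r-V'}{2\sqrt{V_r}},$$

and Eq. 6 finishes the proof. ∎

### B.2 Proof of the error bound (Theorem 3.2)

Since $x_{t_n}-jhv_{t|0}=x_{t_{n-j}}$, we have $R_n=\Pi_{t_n}\sum_j\delta_jF_{n-j}$. For $n\ge k$, Taylor's theorem and Eq. 1 give

$$\Big\|\Pi_{t_n}\sum_j\delta_jG(t_{n-j})\Big\|\le K_aM_{q+1}h^{q+1},\qquad K_a=\frac{\sum_j|a_j|j^{q+1}}{(q+1)!}.$$

Apply Lemma A.2 to $E_n=F_n-G(t_n)$. The terms with $n<k$ sum to at most $ke_0\sum_j|\delta_j|$. Since $\sum_n\|R_n\|\le\sqrt{\mathcal L}$ and $Nh\le1$, the other terms sum to at most $\sqrt{\mathcal L}+K_aM_{q+1}h^q$. The general bound follows from $W_2(p_r,p^f)\le\|E_N\|$.

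For BDF2 we may take $b(\zeta)=(1-\zeta)^2/\sqrt6$, and $K_a=2/3$. Because $E_0=0$, the starting terms sum to $e_0$. This gives the stated constants.

Finally, $E_1=R_1+\Pi_{t_1}(G(r)-G(t_1))$. By Taylor's theorem and Eq. 1, the last term has norm at most $M_2h^2/2$. ∎

### B.3 Proof of exponential instability (Theorem 3.3)

Let $\mathbb P(x_0=1)=\kappa$ and $\mathbb P(x_0=0)=1-\kappa$, with $\kappa$ chosen in Step 2.

**Step 1. Coordinates.** For $t>0$ put $z=x_t/t$ and $\lambda_t=(1-t)/t$, so that $z=\lambda_tx_0+\varepsilon$. Both velocities have the form $(x_t-\hat x)/t$, with $\hat x=x_0$ for the conditional one. For $0<t'<t$,

$$\frac{x_t-(t-t')\hat v}{t'}=z+(\lambda_{t'}-\lambda_t)\hat x.\tag{7}$$

Let $\ell=\exp(\lambda_tz-\lambda_t^2/2)$. Given $z$, the batch contains exactly $J$ ones with probability

$$\binom BJ\kappa^J(1-\kappa)^{B-J}\,\frac{J\ell+B-J}{B(\kappa\ell+1-\kappa)},$$

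and its weighted mean is then $J\ell/(J\ell+B-J)$. The conditional velocity is the case $B=1$.

Mixing the two cases, $\hat x$ takes values $y_i(\ell)$ with probabilities $P_i(\ell)$, where $i$ ranges over a fixed finite set. These are rational functions without a pole at $\ell=1$, and $y_i(1)\in[0,1]$.

**Step 2. An unstable root at $t=1$.** Define

$$\Xi(\Omega)=(1-p_{\rm pl})\,\delta(e^{\mathrm i\Omega})+p_{\rm pl}B\,\delta(e^{\mathrm i\Omega/B}).$$

Its real part has mean $1-p_{\rm pl}+p_{\rm pl}B>0$ over a period. It also takes a negative value. In case (ii) this is the hypothesis. In case (i) it follows from Lemma A.3, which gives $\int_0^\infty\operatorname{Re}\Xi(\Omega)\,\Omega^{-4}d\Omega=0$. We can therefore fix $\Omega>0$ with $\operatorname{Re}\Xi(\Omega)/\mu_1<0$.

Put

$$\varphi_j=\sum_iP_i(1)e^{\mathrm ij\Omega y_i(1)}=(1-p_{\rm pl})(1-\kappa+\kappa e^{\mathrm ij\Omega})+p_{\rm pl}(1-\kappa+\kappa e^{\mathrm ij\Omega/B})^B,$$

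and $\Delta(\zeta)=\sum_j\delta_j\varphi_j\zeta^j$. At $(\zeta,\kappa)=(1,0)$ we have $\Delta=0$, $\partial_\zeta\Delta=-\mu_1$ and $\partial_\kappa\Delta=\Xi(\Omega)$. The implicit function theorem gives a root

$$\zeta_0=1+\kappa\,\Xi(\Omega)/\mu_1+O(\kappa^2).$$

Fix $\kappa>0$ so small that $|\zeta_0|=e^{-3\chi}$ for some $\chi>0$.

Write $1/\Delta(\zeta)=\sum_n\gamma_n\zeta^n$ and $\Delta(\zeta)=(1-\zeta/\zeta_0)\sum_{j<k}Q_j\zeta^j$. Comparing coefficients gives $\sum_jQ_j\gamma_{n-j}=\zeta_0^{-n}$. Hence there is $c_0>0$ such that any $k$ consecutive nonnegative integers contain an $L$ with

$$|\gamma_L|\ge c_0e^{3\chi L}.\tag{8}$$

**Step 3. The response is holomorphic in $h$.** Number the levels from the noise end, so that level $m$ has time $1-mh$. Suppose $1\le L\le N/2$ and $N\ge 2k$. Add $e^{\mathrm i\Omega z/h}$ to the model at level $L$. Then change the levels $m<L$ so that their residuals stay the same.

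By Eq. 7, the change at level $m$ is $e^{\mathrm i\Omega z/h}g_m(z,h)$, where $g_L=1$ and

$$g_m(z,h)=\sum_{j=1}^{\min(k,L-m)}a_j\sum_iP_i(\ell)\,e^{\mathrm i\Omega\beta_{m,j}y_i(\ell)}\,g_{m+j}\big(z+h\beta_{m,j}y_i(\ell),\,h\big).\tag{9}$$

Here $\ell$ is evaluated at $z$ and $\lambda=mh/(1-mh)$, and

$$\beta_{m,j}=\frac{j}{(1-mh)(1-(m+j)h)}.$$

Eq. 9 has no singularity at $h=0$. For a constant $\tau\le1/4$, consider the complex domains

$$U_m=\{(z,h):\ |z|<2+4m\tau/L,\ \ |h|<\tau/L\}.$$

On $U_m$ we have $|z|<3$, $|\lambda|\le2\tau$ and $|\beta_{m,j}|\le2j$. Choose $\tau$ small, independently of $L$, so that $P_i(\ell)$ and $y_i(\ell)$ are holomorphic there, with $\sum_i|P_i|\le2$ and $|y_i|\le2$.

The shift in Eq. 9 then has modulus at most $4j\tau/L$, so it maps $U_m$ into $U_{m+j}$. By downward induction, $g_m$ is holomorphic on $U_m$ and

$$|g_m|\le A^{L-m},\qquad A=2e^{4k\Omega}\sum_j|a_j|\ge1 .$$

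At $h=0$, Eq. 9 becomes $g_m=\sum_ja_j\varphi_jg_{m+j}$. Thus $g_0(z,0)=\gamma_L$ for every $z$.

**Step 4. Transfer to actual step sizes.** This step is in the spirit of Herman (1983), who bounds growth rates through a solvable value of a holomorphic parameter. Choose $\alpha\in(0,1)$, and then $0<\alpha'<\min(\theta,\tau/2)$, so that

$$\alpha\log(16e/\theta)\le\chi,\qquad A\,(2\alpha'/\tau)^{\alpha}\le1 .$$

For large $N_0$, choose $L\in[\alpha'N_0-k,\alpha'N_0]$ satisfying Eq. 8, and let $D=\lfloor\alpha L\rfloor$. Then $1\le D\le\theta N_0$ and $L\le N_0/2$.

Let $\|\cdot\|_*$ be the $L^2$ norm in $z$ under the standard Gaussian conditioned on $[-1,1]$. Call an integer $N\in[N_0,2N_0]$ *exceptional* if

$$\|g_0(\cdot,(1-r)/N)\|_*<e^{\chi L}.$$

Suppose there are more than $\theta N_0$ exceptional integers. Listing them in increasing order and taking every $\lfloor\theta N_0/D\rfloor$-th one, we obtain $D+1$ of them with consecutive gaps at least $\theta N_0/(2D)$. With $H=(1-r)/N_0$, their step sizes lie in $(0,H]$ and satisfy

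$$|h_i-h_j|\ge\frac\theta8\,H\,\frac{|i-j|}{D}.$$

Apply Lemma A.4 for each $z\in[-1,1]$, with $s=\theta/8$, $Z=\tau/L$ and $K=A^L$. Since $2H/Z\le2\alpha'/\tau<1$, the error term is at most $A^L(2\alpha'/\tau)^{\alpha L}\le1$. Taking norms gives

$$c_0e^{3\chi L}\le(16e/\theta)^De^{\chi L}+1\le e^{2\chi L}+1 .$$

This is false for large $N_0$. So at most $\theta N_0$ integers are exceptional.

**Step 5. The model.** Let $N$ be nonexceptional. The interval $[-1,1]$ has Gaussian mass greater than $1/2$. Hence the real or the imaginary part of $e^{\mathrm i\Omega z/h}g_0(z,h)$ has standard Gaussian $L^2$ norm at least $e^{\chi L}/2$.

Let $\psi$ be that part of the whole perturbation in Step 3. It is bounded at every level. The residuals depend on the model through a real linear map, so adding $\psi$ changes only the residual at time $t=1-Lh\ge1/2$. It changes that residual by $\cos(\Omega x/(ht))$ or $\sin(\Omega x/(ht))$.

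Let $f$ be obtained from the given starting maps by exact training. By induction its maps have at most linear growth, so it is a model. By the triangle inequality, one of the two models $f\pm e^{-cN}\psi$ has output norm at least $e^{\chi L-cN}/2$. Since $\|x_r\|\le1$, this model satisfies

$$W_2\ge\tfrac12e^{\chi L-cN}-1 .$$

For large $N_0$ we have $L\ge\alpha'N/3$, and $c=\chi\alpha'/7$ gives the claim. ∎

### B.4 Proof of the barrier (Corollary 3.4)

Sufficiency is Theorem 3.2. If the target is not A-stable, apply Theorem 3.3 with exact starting maps, which are Lipschitz because $r>0$. For infinitely many $N$, this gives $\sqrt{\mathcal L}\le\sqrt Ne^{-cN}$ and $W_2\ge e^{cN}$ on fixed regular data. So no rate holds.

Now let the target be A-stable, so that $q\in\{1,2\}$ by Lemma A.3. It remains to exclude $\beta>q$. Take $p_0=\mathcal N(0,1)$ and $\rho_t^2=(1-t)^2+t^2$. Write

$$\xi_t=x_t/\rho_t=x_0\cos\vartheta_t+\varepsilon\sin\vartheta_t,\qquad\dot\vartheta_t=\rho_t^{-2}\in[1,2].\tag{10}$$

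Then $G(t)=\rho_r\xi_t$. On the span of $x_0$ and $\varepsilon$, the operator $\Pi_t$ is the projection onto $\xi_t$. Define

$$\phi(t)=-\frac{(-1)^q\mu_{q+1}}{(q+1)!\,\mu_1}\int_r^t\langle\xi_u^{(q+1)},\xi_u\rangle\,du,\qquad \tilde F_n=\rho_r\big(1+h^q\phi(t_n)\big)\xi_{t_n}.$$

By Eq. 3 and $\langle\xi',\xi\rangle=0$, the terms of order $h^{q+1}$ in the residuals of $\tilde F$ cancel, leaving $O(h^{q+2})$. The starting error of $\tilde F$ is $O(h^{q+1})$, since $\phi(r)=0$.

By Lemma A.2, the model with $e_0=\mathcal L=0$ is within $O(h^{q+1})$ of $\tilde F$. It therefore has

$$W_2(p_r,p^f)=\rho_r|\phi(1)|h^q+O(h^{q+1}).$$

Finally, $\langle\xi'',\xi\rangle=-\dot\vartheta^2$ and $\langle\xi''',\xi\rangle=-3\dot\vartheta\ddot\vartheta$. The integral of the first over $[r,1]$ is negative. The integral of the second is $\frac32(\rho_r^{-4}-1)>0$. Thus $\phi(1)\ne0$ in both cases, which excludes $\beta>q$. BDF2 attains rate two. ∎

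### B.5 Proof of divergence under exact training (Theorem 3.5)

**Step 1. Holomorphic dependence on $\eta$.** Put $Y=\operatorname{sign}g$. Let $u_t$ be the first coordinate of $x_t$, and write its second coordinate as $tw$, so that $w=\lambda_t\eta Y+\varepsilon_2$. Since $Y^2=1$, Bayes' rule expresses conditioning on both coordinates at level $n\geq1$ as

$$\widetilde{\mathbb E}_n[\,\cdot\,]=\frac{\mathbb E[e^{\lambda_{t_n}\eta Yw}\,\cdot\mid u_{t_n}=u]}{\mathbb E[e^{\lambda_{t_n}\eta Yw}\mid u_{t_n}=u]}.$$

The second coordinate of $f_n$ is $\eta\,\psi_n(u,w,\eta)$. Here $\psi_n=\widetilde{\mathbb E}_nY$ for $n=1,2$, and for $n\ge3$,

$$\psi_n=\sum_{j=1}^3a_j\,\widetilde{\mathbb E}_n\Big[\psi_{n-j}\big(u_{t_{n-j}},\,w+(\lambda_{t_{n-j}}-\lambda_{t_n})\eta Y,\,\eta\big)\Big],$$

with $\psi_0$ read as $Y$.

Let $Z=1/(10N)$, and allow complex $\eta$ and $w$ with $|\eta|<Z$ and $|w|<2+\lambda_{t_n}Z$. The shifts above respect these domains. Since $\lambda_{t_n}\le N$, the exponent in $\widetilde{\mathbb E}_n$ has modulus at most $0.21$. The exponential is then within $1/4$ of one, so $\widetilde{\mathbb E}_n$ increases sup norms by a factor of at most $5/3$.

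As $\frac53\sum_j|a_j|<5$, induction shows that $\psi_n$ is holomorphic in $(w,\eta)$ on these domains, with $|\psi_n|\le5^n$.

**Step 2. Growth at $\eta=0$.** Now $\psi_n$ depends only on $u_{t_n}$. Use the notation of Eq. 10 for the first coordinate. Fix a small $\beta>0$, and let $m=m(N)$ be odd with $m/N^2\to2\beta$. In this step the implied constants are absolute, and $N$ is large in terms of $\beta$.

Let $\mathrm H_m$ be the orthonormal Hermite polynomial of degree $m$, and put $\gamma_n=\mathbb E[\psi_n\mathrm H_m(\xi_{t_n})]$. Integration by parts and Stirling's formula give

$$|\gamma_0|=\sqrt{2/\pi}\,\frac{(m-2)!!}{\sqrt{m!}}\asymp m^{-3/4}.$$

Mehler's identity states that $\mathbb E[\mathrm H_m(\xi_t)\mid\xi_{t'}]=\cos^m(\vartheta_t-\vartheta_{t'})\,\mathrm H_m(\xi_{t'})$. It gives $\gamma_n=\gamma_0\cos^m\vartheta_{t_n}$ for $n=1,2$. For $n\ge3$ it gives

$$\gamma_n=\sum_jA_{n,j}\gamma_{n-j},\qquad A_{n,j}=a_j\cos^m(\vartheta_{t_n}-\vartheta_{t_{n-j}})=a_je^{-\beta j^2\dot\vartheta_{t_n}^2}+o(1),$$

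uniformly in $n$. BDF3 has $\mu_2=0$ and $\mu_4=36/11$. Hence

$$\sigma_n:=\sum_jA_{n,j}-1=\tfrac{18}{11}\beta^2\dot\vartheta_{t_n}^4+O(\beta^3)\in[\beta^2,30\beta^2].$$

The relative increments $y_n=\gamma_n/\gamma_{n-1}-1$ satisfy $|y_1|,|y_2|\le4\beta$ and

$$y_n=\sigma_n-\frac{(A_{n,2}+A_{n,3})\,y_{n-1}}{1+y_{n-1}}-\frac{A_{n,3}\,y_{n-2}}{(1+y_{n-1})(1+y_{n-2})}.$$

If the two preceding increments are at most $4\beta$ in modulus, this becomes

$$y_n=\sigma_n+\tfrac7{11}y_{n-1}-\tfrac2{11}y_{n-2}+O(\beta)\big(|y_{n-1}|+|y_{n-2}|\big).\tag{11}$$

For small $\beta$ it follows that $|y_n|\le30\beta^2+0.9\max(|y_{n-1}|,|y_{n-2}|)$. By induction, every $y_n$ is well defined, $|y_n|\le4\beta$, and

$$|y_n|\le300\beta^2+4\beta\,(0.9)^{(n-2)/2}.$$

Thus $\sum_n|y_n|=O(\beta^2N+1)$. Summing Eq. 11 gives $\frac6{11}\sum_ny_n\ge\beta^2N-O(\beta^3N+1)$. Therefore

$$\log(\gamma_N/\gamma_0)\ge\sum_n(y_n-y_n^2)\ge\beta^2N .$$

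With $\chi=\beta^2/4$, the $L^2$ norm of $\psi_N$ at $\eta=0$ is at least $|\gamma_N|\ge e^{3\chi N}$.

**Step 3. Transfer to $\eta>0$.** Choose $\alpha,\alpha'\in(0,1)$ with $\alpha\log(4e)\le\chi$ and $5(\alpha')^\alpha\le1$. Let $D=\lfloor\alpha N\rfloor$, $H=\alpha'Z/2$ and $\eta_i=H(i+1)/(D+1)$ for $0\le i\le D$.

Apply Lemma A.4 to $\eta\mapsto\psi_N(u,w,\eta)$, with $s=1/2$ and $K=5^N$. Take $L^2$ norms $\|\cdot\|_*$ over independent standard Gaussians $u$ and $w$, conditioned on $|w|\le1$. This gives

$$e^{3\chi N}\le e^{\chi N}\max_i\|\psi_N(\cdot,\cdot,\eta_i)\|_*+1 .$$

So for large $N$, some $\eta_i$ has $\|F_N\|\ge\eta_ie^{\chi N}$. Each $\eta_i$ lies between a constant multiple of $N^{-2}$ and $1/N$. The claim follows from $W_2\ge\|F_N\|-\sqrt2$. ∎

### B.6 Proof of the bound for two-sided targets (Theorem 4.1)

We apply the coercivity and algebraic stability of Radau IIA methods to the projections $\Pi_t$, and prove both properties for completeness. All constants depend only on $q$.

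Fix a block $n$, and put $E_i=f_{n,i}(x_{t_{n,i}})-G(t_{n,i})$ and $P=\sum_{i=0}^q\Lambda_iE_i$. Interpolation is exact on polynomials of degree $q$. So Taylor's theorem and Eq. 1 give

$$S_n:=\max_{1\le i\le q}\|\Pi_{t_{n,i}}P'(c_i)\|\le\max_i\|R_{n,i}\|+CM_{q+1}h^{q+1}.$$

**Step 1. Interior levels.** Write $P(u)=\Lambda_0(u)E_0+uQ(u)$. Then $Q$ has degree at most $q-1$, and $Q(c_i)=E_i/c_i$ for $i\ge1$. Exactness of the quadrature yields

$$\begin{aligned}\sum_{i,j=1}^q\frac{b_i}{c_i}\Lambda_j'(c_i)\langle E_j,E_i\rangle&=\int_0^1\langle(uQ)',Q\rangle\,du\\&=\frac12\|Q(1)\|^2+\frac12\int_0^1\|Q\|^2du\ \ge\ \frac12\sum_{i=1}^q\frac{b_i}{c_i^2}\|E_i\|^2 .\end{aligned}\tag{12}$$

The left side equals $\sum_i(b_i/c_i)\langle P'(c_i)-\Lambda_0'(c_i)E_0,E_i\rangle$. Since $E_i=\Pi_{t_{n,i}}E_i$, we obtain

$$\max_i\|E_i\|\le C(\|E_0\|+S_n).$$

Eq. 12 holds for arbitrary $E_1,\dots,E_q$. It therefore shows that the equations $R_{n,i}=0$, weighted by $b_i/c_i$, form a coercive linear system on the product of the ranges of the $\Pi_{t_{n,i}}$. By the Lax–Milgram theorem they have a unique solution given $f_{n,0}$. Solving block by block gives the unique model with $\mathcal L=0$.

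**Step 2. The end of a block.** The polynomial $\psi=\langle P,P'\rangle$ has degree at most $2q-1$, and its coefficient $a$ of $u^{2q-1}$ is nonnegative. The polynomial $W(u)=(u-1)\prod_{i=1}^{q-1}(u-c_i)^2$ is nonpositive on $[0,1]$ and vanishes at the quadrature nodes.

The quadrature is exact for $\psi-aW$, so $\int_0^1\psi\le\sum_ib_i\psi(c_i)$. With Step 1, this gives

$$\|E_q\|^2\le\|E_0\|^2+2CS_n(\|E_0\|+S_n)\le(\|E_0\|+C'S_n)^2 .$$

The error is zero at the start of the first block. Summing over the blocks gives $W_2(p_r,p^f)\le C'\sum_nS_n$. The Cauchy–Schwarz inequality and $Nh\le1$ finish the proof. ∎

## C Limitations and Future Works

- **Class of targets.** The barrier concerns fixed weights on uniform grids with the squared loss. It does not cover weights that vary between levels, extrapolation across separately trained models, or targets that follow a learned velocity. Our upper bounds use the conditional velocity only.
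- **Form of the lower bounds.** Theorem 3.3 allows a small fraction of exceptional grid sizes, and its exponent $c$ may be small. Divergence without any regression error is proved only for BDF3, on data depending on $N$.
- **Restricted networks.** The unstable models develop large derivatives. A constraint that bounds network derivatives uniformly in $N$ would exclude them. The results describe population regression without such a constraint.
- **Practical behavior.** The constants $M_q$ may be large for irregular data or small $r$. We do not analyze stochastic optimization or guidance, and we report no experiments.
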